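# Estimating the Hitting Time of the (1+1) EA on the Knapsack Problem Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitness level methods reduce the hitting time of an elitist evolutionary algorithm (EA) to hitting probabilities, and an efficient general way of estimating these probabilities has been sought. This paper proves that none exists unless P = PSPACE. The result concerns the (1+1) EA with mutation rate $1/n$, using feasibility rules or greedy repair, on knapsack instances with $n$ items and numbers written in binary. From the empty knapsack, it is PSPACE-complete to distinguish mean hitting time $O(n\log n)$ from $2^{\Omega(n)}$. Deciding which of the two constraint handling techniques is faster is PSPACE-complete with the same gap. Approximating the hitting probability between two fitness levels within any constant additive error below $1/2$ is PSPACE-hard. There are also instances with mean hitting time $O(n\log n)$ on which every drift function proving a subexponential bound is PSPACE-hard to evaluate. When selection rejects ties, the exponential gap has the largest possible order, unless PSPACE collapses to the polynomial hierarchy.

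**Index Terms:** evolutionary algorithms, hitting time, hitting probability, drift analysis, computational complexity

## I. Introduction

The mean hitting time of an EA is the expected number of generations until it finds an optimal solution. For elitist EAs, it can be estimated one fitness level at a time. Let $S_0,S_1,\ldots$ be fitness levels in decreasing order, with $S_0$ the optimal set. He, Chong and Yao [1] showed that the mean hitting time from $X\in S_j$ satisfies

$$
\sum_{\ell=1}^{j}\frac{h^{\min}_{S_j,S_\ell}}{p^{\max}_{\ell}}\;\le\; m(X,S_0)\;\le\;\sum_{\ell=1}^{j}\frac{h^{\max}_{S_j,S_\ell}}{p^{\min}_{\ell}}. \tag{1}
$$

The denominators are the extreme probabilities of leaving $S_\ell$ in one step. The numerators are the extreme probabilities of ever hitting $S_\ell$ from a state of $S_j$.

The question raised in [1] is how to compute the numerators efficiently and accurately. A general answer would remove the need to design a drift function for each instance, and it would allow any two elitist EAs to be compared. In [1], path formulas for the numerators are used to compare feasibility rules with greedy repair on three knapsack instances.

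This paper determines the complexity of that task for the same problem and the same two (1+1) EAs. Weights and values are written in binary, and $\gamma=2^{-15}$. There are four contributions.

1. From the empty knapsack, distinguishing mean hitting time $O(n\log n)$ from mean hitting time at least $2^{\gamma n}$ is PSPACE-complete for either algorithm. The answers for the two algorithms can be prescribed independently on one instance. Hence deciding which is faster is PSPACE-complete too.
2. It is PSPACE-hard to tell whether a numerator in (1) is exponentially close to $0$ or to $1$.
3. On some instances with mean hitting time $O(n\log n)$, every drift function proving the much weaker bound $2^{\gamma n}$ is PSPACE-hard to evaluate. On the same instances, (1) needs $2^{n^{\Omega(1)}}$ levels to prove that bound, even with exact hitting probabilities.
4. If selection rejects ties, the mean hitting time from the empty knapsack can be approximated within a factor $15^n$ inside the polynomial hierarchy. So the gap $2^{\Omega(n)}$ has the best possible order unless this hierarchy equals PSPACE.

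The hardness does not come from finding an optimum. In the constructed instances, packing everything except one heaviest item is optimal. What is hard is to predict the route taken by the EA.

Section II discusses earlier work, and Section III fixes notation. Section IV constructs the instances. Section V estimates their hitting probabilities. Section VI proves the main results, and Section VII concludes.

## II. Related Work

Wegener's fitness level method [2] uses the coefficients $0$ and $1$ in place of the numerators of (1). Sudholt [3], Doerr and Kötzing [4], and He and Zhou [5] obtained successively more flexible coefficients, which [1] interprets as bounds on hitting probabilities. Drift analysis [6] is exact in principle, because the mean hitting time is itself a drift function. Doerr, Johannsen and Winzen [7] showed that, for large mutation rates, no single linear drift function serves all linear fitness functions. The limitation proved here applies to drift functions of any form, chosen separately for each instance.

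The closest earlier result is due to He, Reeves, Witt and Yao [8]. Using satisfiability, they showed that polynomial-time predictors of black-box difficulty do not exist in general, under standard complexity assumptions. The present paper identifies the complexity as PSPACE. It needs only a linear objective with one linear constraint.

PSPACE-completeness is known for several other prediction problems:

- the convergence time of a Markov chain described by an arbitrary circuit, with a time threshold that may be exponential [9];
- the local optimum reached by local search, for a number of problems [10];
- reachability between subset sum solutions by exchanges of three items [11].

These reductions either design the transition rule or forbid long moves. The (1+1) EA has a fixed rule and can reach any feasible solution in one step. A polynomial bound on its mean hitting time must therefore account for every trap, including exponentially unlikely ones.

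Three ingredients of our construction are classical. Linear equations are packed into the digits of one number, as in Karp [12]. Shortcuts are suppressed by Hamming distance, as in long path functions [13], [14]. The required distances come from concatenated Reed–Solomon and Hadamard codes [15].

## III. Preliminaries

This section describes the algorithms and collects the tools used later.

### A. The Two Algorithms

A knapsack instance has $n$ items with positive integer weights $w_i$ and values $v_i$, and a capacity $C$. A set $X$ of items is feasible if its weight $w(X)$ is at most $C$. Its fitness is its total value.

In each step, the (1+1) EA flips the membership of every item independently with probability $1/n$. An infeasible offspring is handled in one of two ways [1].

- **Algorithm 1 (feasibility rules)** discards it.
- **Algorithm 2 (greedy repair)** removes an item of least ratio $v_i/w_i$ until the offspring is feasible. Equal ratios are ordered by index.

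The resulting offspring replaces the parent if it is fitter. Offspring of equal fitness are either always accepted or always rejected. Except in Theorem 3, both conventions are allowed.

Started from a feasible set, Algorithm $\alpha\in\{1,2\}$ is a Markov chain $(X^{[i]})_{i\ge0}$ on feasible sets. We stop it on the optimal set $S_0$. Its mean hitting time of $S_0$ from $X$ is $m_\alpha(X)$. Its probability of hitting a state or set $S$ is $h_\alpha(X,S)$. The subscript is dropped in statements about both algorithms.

### B. Basic Estimates

The following facts are standard.

- **(F1)** A prescribed set of $j\ge1$ items is exactly the flipped set with probability at least $n^{-j}/e$. It is contained in the flipped set with probability $n^{-j}$.
- **(F2)** If the mean time until a process stops is at most an integer $L$ from every state, then it runs for more than $2nL$ steps with probability at most $2^{-n}$.
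- **(F3)** If an event has conditional probability at most $\varepsilon$ in each step up to a stopping time $\theta$, then it occurs by time $\theta$ with probability at most $\varepsilon\,\mathrm E[\theta]$.
- **(F4)** (Multiplicative drift [16].) Let a potential take values in $\{0\}\cup[u,u']$ and lose, in expectation, at least a fraction $\delta$ of its value per step. Then it reaches $0$ in mean time at most $(1+\ln(u'/u))/\delta$.

A *drift function* is a function $d\ge0$ on feasible sets such that $d(X)-\mathrm E[d(X^{[1]})\mid X^{[0]}=X]\ge1$ for all $X\notin S_0$. The additive drift theorem [6] and optional stopping give

$$
d(X)\ge m(X),\qquad d(\emptyset)\ge h(\emptyset,X)\,d(X). \tag{2}
$$

A feasible set $X$ of $j\ge 1$ items can be built from $\emptyset$ in $j$ consecutive steps, in any order. By (F1),

$$
h(\emptyset,X)\ge\frac{j!}{(en)^j}\ge\Big(\frac{j}{e^2n}\Big)^{j}\ge e^{-2n}. \tag{3}
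$$

### C. Programs

A *program* consists of a Boolean circuit $G:\{0,1\}^a\to\{0,1\}^a$ and a string $c\in\{0,1\}^a$, where $a\ge6$ and $G(1^a)=1^a$. Put $T=2^a$. The *result* of the program is the iterate $G^T(c)$.

Let $\mathcal A_1,\mathcal A_2\in\mathrm{PSPACE}$. From a word $z$, one can construct in polynomial time a program whose result has bit $\alpha$ equal to $1$ exactly when $z\in\mathcal A_\alpha$. To do so, let $G$ perform one step of a machine that decides both languages and writes the answers in the first two bits. Halting configurations are left unchanged. One spare bit, equal to $0$ in all machine configurations, allows us to set $G(1^a)=1^a$.

## IV. Encoding a Program as a Knapsack Instance

This section turns a program into a knapsack instance with three parts. The *core* makes the EA execute the program. The *ramp* delays the execution until the core is correctly initialized. The *keys* make the execution so rare that it affects the mean hitting time only if it ends in a trap.

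### A. Windows

**Definition 1.** A *window* is a tuple $\omega=(t;y_{t-19},\ldots,y_t)$ with *counter* $0\le t\le T$ and entries $y_i\in\{0,1\}^a$ such that

- $y_i=c$ for $i\le0$;
- $y_i=G(y_{i-1})$ whenever $i\ge1$ and $i>t-19$.

Its *outcome* is $G^{T-t}(y_t)$. For $t<T$, its *successor* drops the oldest entry and appends $G(y_t)$. The *true window* $\omega_t$ has $y_i=G^i(c)$ for all its indices $i\ge1$.

A window is stored in 20 *registers* of $2a+1$ bits. For each of its indices $i$, register $i\bmod20$ holds $(i,y_i)$ if $i\ge1$, and the zero string otherwise. The registers determine the window.

**Lemma 1.** Two windows that agree in some register have the same outcome.

*Proof.* If the register holds $(i,y_i)$ with $i\ge1$, both outcomes are $G^{T-i}(y_i)$. If it holds zero, both windows contain the index $0$, so both outcomes are $G^T(c)$. ∎

Each register is encoded as follows. Let $Q$ be the least power of two with $Q\ge40a$. Read the register as the coefficients of a polynomial $P$ of degree at most $2a$ over $\mathbb F_Q$. Its codeword consists of the $Q^2$ bits $\mathrm{Tr}(\xi P(\eta))$ for $\xi,\eta\in\mathbb F_Q$, where Tr is the trace to $\mathbb F_2$.

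This code is linear. A nonzero $P$ has at most $Q/20$ roots, and every nonroot contributes $Q/2$ ones. Distinct codewords are therefore at distance between $0.95\,Q^2/2$ and $Q^2/2$.

We attach a *flag* $\zeta\in\{0,1\}$ to a window. It will record which algorithm is running. The pair $(\omega,\zeta)$ is *accepting* if $t=T$ and bit $\zeta+1$ of $y_T$ is $1$. Its *score* is

$$
\varphi(\omega,\zeta)=\begin{cases}4T-1&\text{if it is accepting},\\ 2t+\zeta&\text{otherwise.}\end{cases}
$$

Whatever the program, the window $(T;1^a,\ldots,1^a)$ is accepting with either flag.

### B. The Core

Build a polynomial-size circuit of NOR gates whose inputs are a tuple $(t;y_{t-19},\ldots,y_t)$ and a flag $\zeta$. Every input feeds some gate. The following outputs lie on distinct wires:

- an *error bit*, which is $0$ exactly when the tuple is a window;
- the $20Q^2$ code bits of its registers;
- the $a+2$ binary digits of $\varphi-\zeta$.

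Introduce a binary variable for each wire and a slack variable for each gate. Call these the *circuit items*.

Let $n$ be the least power of $8$ that exceeds a sufficiently large absolute constant and for which there are at most $\sqrt n$ circuit items. In particular, $a,Q^2\le\sqrt n$. All asymptotic estimates below are uniform over programs. Set

$$
s=\gamma n,\qquad R=\Big\lfloor\frac{2s}{Q^2\log_2n}\Big\rfloor,\qquad D=\frac{RQ^2}{2},\qquad Z=20D.
$$

Then $n^D=2^{s-o(n)}$.

Add $R$ binary variables, called *copies*, for each code bit, and $Z$ further variables, called *sensors*. The circuit items, copies and sensors are the *core items*. There are at most $60D+\sqrt n$ of them. Impose the equations

$$
\begin{aligned}
x+x'+2y+\sigma&=2&&\text{for each gate }y=\mathrm{NOR}(x,x')\text{ with slack }\sigma,\\
\text{error bit}&=0,\\
Ry+(\text{sum of the copies of }y)&=R&&\text{for each code bit }y,\\
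Z\zeta+(\text{sum of the sensors})&=Z.
\end{aligned}
$$

A gate equation forces the correct output and a unique slack value. Hence the system has exactly one solution $g(\omega,\zeta)$ for each window and flag, and no other solutions. We regard a solution as a set of core items. Three properties follow directly.

- All sensors are present when $\zeta=0$, and none is present when $\zeta=1$.
- All copies are present for $\omega_0$.
- Windows that differ in exactly $i$ registers give solutions that differ in between $0.95\,iD$ and $iD$ copies.

Write the system as $\sum_iA_{ji}x_i=\beta_j$ for $0\le j<\mu$. Its coefficients are nonnegative, and every variable occurs. The row sums, the right-hand sides and $\mu$ are all below $n$. Define

$$
w_i=\sum_j(n^\mu+n^j)A_{ji},\qquad W^*=\sum_j(n^\mu+n^j)\beta_j .
$$

Comparing base-$n$ digits modulo $n^\mu$ shows that a set of core items weighs $W^*$ if and only if it is a solution. Also $n^\mu\le w_i\le2n^{\mu+2}$.

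Let $W$ be the total core weight, and put $\Lambda=W-W^*$. Solutions omit the error item, so $0<\Lambda\le W$.

### C. The Instance

Put

$$
B=n/256=128s,\qquad J=n^{1/3},\qquad k=B/J-1,\qquad U=4BW.
$$

Table I lists the items. The number $n_F$ of fillers is chosen to make the total $n$, so $n_F\ge0.99n$.

**Table I. The items**

| Type | Number | Weight $w_i$ | Bonus $\pi_i$ |
|---|---|---|---|
| key | $s$ | $K=n_F(k+1)U+BW+\Lambda$ | $-1$ |
| filler | $n_F$ | $(k+1)U$ | $0$ |
| ramp item | $B$ | $kU-W$ | $1$ |
| spacer | $J$ | $(k+1)W$ | $0$ |
| starter | $1$ | $BW+\Lambda$ | $4TZ$ |
| sensor or error item | $Z+1$ | as in Section IV-B | $-1$ |
| digit $j$ of $\varphi-\zeta$, for $0\le j\le a+1$ | one each | as in Section IV-B | $2^jZ$ |
| other core items | the rest of the core | as in Section IV-B | $0$ |

The values and the capacity are

$$
v_i=2^nw_i+\pi_i,\qquad C=sK+kBU+W.
$$

The instance is computable in polynomial time. All weights lie between $n^\mu$ and $n^{\mu+O(1)}$. They sum to $C+K$, so every set that omits a key is feasible.

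### D. The Fitness Landscape

A set is *locked* if it contains all keys, and *full* if its weight is exactly $C$. A mutation is *big* if it flips at least $n/2$ items. This has probability at most $1/(n/2)!=n^{-\Omega(n)}$.

**Lemma 2.**

(1) Of two sets with different weights, the heavier has the larger value.

(2) Repair removes only sensors, the error item and at most one key.

(3) The chain moves from a locked to an unlocked state only by a big mutation.

*Proof.* (1) We have $\sum_i|\pi_i|\le n+8TZ<2^n$.

(2) Item $i$ has ratio $2^n+\pi_i/w_i$. So the sensors and the error item have smaller ratios than the keys, and all other items have larger ratios. Removing one key restores feasibility.

(3) By (1), the lost key must be offset by added items of total weight at least $K>n_F(k+1)U$. Every item other than a key weighs at most $(k+1)U$. ∎

Consider a locked set $X$ with $x_F$ fillers, $b$ ramp items, $x_S$ spacers, $\epsilon\in\{0,1\}$ starters and core part $g$. Define

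$$
r=kB-(k+1)x_F-kb.
$$

Then $r\equiv b\pmod{k+1}$, and the unused capacity is

$$
C-w(X)=rU+\big(b-(k+1)x_S-B\epsilon\big)W+\big(W-w(g)-\epsilon\Lambda\big). \tag{4}
$$

The second term lies in $[-2BW,BW]$ and the third in $[-W,W]$. Since $U>(3B+2)W$, the following hold for locked sets.

- A feasible set has $r\ge0$.
- A set with $r\ge1$ is feasible and not full.
- A smaller $r$ means a larger weight.

If $r=0$, then $b=(k+1)j$ and $x_F=k(J-j)$ for some $0\le j\le J$. In that case (4) becomes

$$
C-w(X)=(k+1)W(j-x_S-J\epsilon)+\big(W-w(g)-\epsilon\Lambda\big). \tag{5}
$$

**Lemma 3.** The full sets are of three kinds.

(a) *Ramp states* of stage $j\in\{0,\ldots,J\}$ consist of all keys, all core items, $k(J-j)$ fillers, $(k+1)j$ ramp items and $j$ spacers.

(b) *Code states* $X(\omega,\zeta)$ consist of all keys, all ramp items, the starter and $g(\omega,\zeta)$.

(c) The remaining full sets consist of all items except one key.

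Ramp states are ordered in fitness by stage. Code states are fitter than ramp states and are ordered by score. The optimal set consists of the accepting code states and the sets (c).

*Proof.* An unlocked set is full exactly in case (c). By (4) and (5), a locked set is full exactly when $r=0$, $j=x_S+J\epsilon$ and $w(g)=W-\epsilon\Lambda$. The cases $\epsilon=0$ and $\epsilon=1$ give (a) and (b).

Full sets are ordered by total bonus. Put $\pi_*=B-s+(4T-1)Z$. The total bonuses in the three cases are

$$
\pi_*-(k+1)(J-j)-Z-1,\qquad \pi_*+Z\varphi(\omega,\zeta),\qquad \pi_*+Z(4T-1).
$$

By Lemma 2(1), all other feasible sets are less fit. ∎

## V. Hitting Probabilities in the Constructed Instance

This section follows the chain from its start to the end of the simulated computation. Lemmas 4–6 hold for both algorithms.

### A. Collecting the Keys

A feasible set is *tight* if it is locked and has $r\le k+1$. Otherwise it is *loose*. Let $\theta$ be the first time at which the state is tight or optimal, and let $\mathcal E$ be the event that $X^{[\theta]}$ is tight. Let $X_{\rm key}$ be the set consisting of the keys alone.

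**Lemma 4.**

(1) From every feasible set, $\mathrm E[\theta]=O(n\log n)$.

(2) From $\emptyset$, $\Pr(\mathcal E)\le2^{1-4s}$. From $X_{\rm key}$, $\Pr(\mathcal E)\ge1-n^{-\Omega(n)}$.

(3) From $\emptyset$ or $X_{\rm key}$, the probability that $X^{[\theta]}$ is tight and has more than $B/2$ ramp items is at most $2^{1-B}$.

*Proof.* In a loose set $X$, each absent item can be added on its own, except possibly a key that is the only absent key. The absent items weigh $C-w(X)+K$ in total. Hence the addable items weigh at least $C-w(X)$.

Take the potential $C-w(X)$ on loose sets and $0$ on tight sets. It never increases before $\theta$. By (F1), it loses in expectation at least a fraction $1/(en)$ per step. Its positive values lie between $n^\mu$ and $n^{\mu+O(1)}$, so (F4) proves (1).

Next we show that a tight state is reached early or not at all. Let $N$ be the number of fillers and ramp items in the current state, and let $N'$ be this number one step later. Repair never removes these items. So $N-N'$ is at most the number $H$ of present fillers and ramp items that are flipped, and $\mathrm E[2^H]\le e^{N/n}$.

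Suppose the state is loose and $N\le4B=n/64$. With probability at least $0.97/e$, the mutation flips just one absent filler. In that event $H=0$ and $N'=N+1$. Therefore

$$
\mathrm E[2^{N-N'}]\le e^{1/64}-\frac{0.97}{2e}<0.85 .
$$

If instead $N>4B$, then $\mathrm E[2^{-N'}]\le e\,16^{-B}$. Thus $u_i=\mathrm E[2^{-N(X^{[i]})};\,\theta\ge i]$ satisfies $u_{i+1}\le0.85u_i+e\,16^{-B}$, which gives

$$
u_i\le0.85^i+19\cdot16^{-B}.
$$

A tight state has $N\le B$, because $r\ge0$. Hence $\Pr(\mathcal E,\theta=i)\le2^Bu_i$. Sum this over $16B<i\le n^3$ and use $0.85^{16}<1/8$. By (1) and (F2), $\Pr(\theta>n^3)\le2^{-n}$. We obtain

$$
\Pr(\mathcal E,\ \theta>16B)\le2^{-B}. \tag{6}
$$

During the first $16B=n/16$ steps, each item is flipped at least once with probability at most $1/16$, independently of the other items. So all keys are flipped with probability at most $16^{-s}$. More than $B/2$ ramp items are flipped with probability at most $2^B16^{-B/2}=2^{-B}$. Together with (6), this proves (3) and the first half of (2).

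From $X_{\rm key}$, the event $\mathcal E$ fails only if a key is lost by time $\theta$. Lemma 2(3) and (F3) complete the proof. ∎

### B. Reaching the Ramp

A tight state is *armed* if it contains all ramp items. It then has $r=0$ and no fillers. All code states are armed. Intuitively, the chain fills the knapsack much faster than it collects the ramp items. Once the knapsack is full, elitism excludes every malformed core.

Put $L=n^{2J}=2^{o(n)}$.

**Lemma 5.** Start from a tight state, and let $\theta'$ be the first time at which the state is full or armed.

(1) With probability at least $1-2^{1-n}$, we have $\theta'\le L$ and no big mutation occurs by time $\theta'$.

(2) If the start has at most $B/2$ ramp items, then with probability at least $1-2^{2-n}$ we have $\theta'\le L$ and $X^{[\theta']}$ is a ramp state.

*Proof.* (1) Stop at $\theta'$ or at the first big mutation. Until then, the state is tight and $r$ does not increase.

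Suppose $r\ge1$. If $r=k+1$, add a filler. If $r\le k$, then $b\ge1$ because $b\equiv r \pmod{k+1}$, so exchange a ramp item for a filler. In both cases, also remove any spacers and the starter. This flips at most $J+3$ items and lowers $r$, and the result is feasible by (4). Hence the mean time spent with $r\ge1$ is at most $(k+1)en^{J+3}$.

Suppose $r=0$ and the state is neither armed nor full. Then $j<J$, and (5) forces $\epsilon=0$ and $x_S\le j$. Each absent core item can be added. If $x_S<j$, so can each absent spacer. By (5), these items weigh at least $C-w(X)$ in total, and $C-w(X)$ lies between $n^\mu$ and $U$. By (F4), the mean time spent in this case is $O(n\log n)$.

The mean stopping time is therefore at most $n^{J+5}$ from every tight state. Apply (F2), and note that a big mutation occurs within $L$ steps with probability $n^{-\Omega(n)}$.

(2) A locked full state that is not armed is a ramp state. So it suffices to show that the chain becomes armed within $L$ steps, without a big mutation, with probability $n^{-\Omega(n)}$.

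For $N=x_F+b$, the definition of $r$ gives

$$
(k+1)N=kB+b-r. \tag{7}
$$

Thus tight states have $B-J-1\le N\le B$. The start has $N\le B-J/2$, and armed states have $N=B$.

Consider the steps in which $N$ rises above all its earlier values. There are at most $J+1$ of them, and their increments of $N$ sum to at least $J/2$. The total decrease of $r$ is at most $k+1$. By (7), these steps together add at least $B/2-(k+1)\ge B/4$ ramp items.

A fixed collection of $J+1$ steps makes at least $B/4$ flips with probability at most

$$
\binom{n(J+1)}{B/4}n^{-B/4}\le\frac{(J+1)^{B/4}}{(B/4)!}=n^{-\Omega(n)}.
$$

There are at most $L^{J+1}=2^{o(n)}$ such collections among the first $L$ steps. ∎

The next bound covers the runs on which the preceding estimates fail.

**Lemma 6.** Every feasible $X$ satisfies $m(X)\le2^{60s+o(n)}$.

*Proof.* A ramp state of stage $j<J$ advances by exchanging $k$ fillers for $k+1$ ramp items and a spacer. This has probability at least $n^{-2k-2}/e=2^{-o(n)}$. Stage $J$ is armed. Together with Lemmas 4(1) and 5(1), this shows that, from any state, the chain reaches an optimal or armed state within $2^{o(n)}$ steps with probability at least $1/2$.

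An armed state differs from an accepting code state in at most $60D+\sqrt n+J+1$ items. Hence every block of $2^{o(n)}$ steps finds an optimum with probability at least $2^{-60s-o(n)}$. ∎

### C. Executing the Program

From a full state, the chain visits only full states. Ramp states contain all copies and sensors, so we assign them the window $\omega_0$ and the flag $0$. There are $2^{o(n)}$ code states, and full states take $2^{o(n)}$ fitness values.

The following bounds hold at every nonoptimal ramp or code state.

- **(T1)** A move to a code state that changes at least $i\ge1$ registers has probability at most $2^{-0.95is+o(n)}$. Indeed, repair does not touch copies, so each target requires at least $0.95\,iD$ prescribed flips.
- **(T2)** A flag change from $1$ to $0$ requires flipping all sensors. So does a change from $0$ to $1$ in Algorithm 1. Each has probability at most $n^{-Z}=2^{-20s+o(n)}$.
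- **(T3)** A code state with $t<T$ moves to the successor window, with the same flag, with probability at least $2^{-s-o(n)}$. At most $D+\sqrt n$ flips are needed.
- **(T4)** A ramp state improves with probability at least $2^{-o(n)}$. For stages below $J$, this was shown in Lemma 6. Stage $J$ is within $J+1+\sqrt n$ flips of $X(\omega_0,0)$.
- **(T5)** In Algorithm 2, $X(\omega,0)$ moves to the fitter state $X(\omega,1)$ with probability at least $2^{-o(n)}$. To see this, flip only the circuit items in which the two differ. The offspring is $X(\omega,1)$ together with all sensors, and repair removes exactly the sensors.

Thus Algorithm $\alpha$ tends to run with flag $\alpha-1$. Let $S^{\rm trap}_\alpha$ be the set of nonaccepting code states with counter $T$ and flag $\alpha-1$. It consists of all feasible sets of one explicitly known fitness value.

Call a step a *fault* if it changes the outcome, changes the flag as in (T2), or loses a key. By Lemma 1, changing the outcome changes all 20 registers. Hence each step satisfies

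$$
\Pr(\text{fault})\le2^{-19s+o(n)}. \tag{8}
$$

Every step by which Algorithm $\alpha$ leaves $S^{\rm trap}_\alpha$ is a fault. This is because a fitter code state with the same flag is accepting, and so has a different outcome.

**Lemma 7.** Let $X$ be a ramp state, or a code state with flag $\alpha-1$ and counter below $T$. Let $y$ be its outcome.

(1) If bit $\alpha$ of $y$ is $1$, then $h_\alpha(X,S_\alpha^{\rm trap})\le2^{-18s+o(n)}$ and $m_\alpha(X)\le2^{2s+o(n)}$.

(2) If bit $\alpha$ of $y$ is $0$, then $h_\alpha(X,S_\alpha^{\rm trap})\ge1-2^{-0.95s+o(n)}$ and $m_\alpha(X)\ge2^{19s-o(n)}$.

(3) If $X$ is a ramp state, then $h_\alpha(X,X(\omega_t,\alpha-1))\ge1/2$ for $1\le t<T$.

*Proof.* Run the chain until its first fault or its first visit to $S_0\cup S^{\rm trap}_\alpha$. Before the run ends, each state is a ramp state, has counter below $T$, or has flag $0$ with $\alpha=2$. By (T3)–(T5), it improves with probability at least $2^{-s-o(n)}$. The mean length of the run is therefore at most $2^{s+o(n)}$. By (8) and (F3), the run contains a fault with probability at most $2^{-18s+o(n)}$.

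For $\alpha=2$, (T4) and (T5) show that the mean number of steps taken from states with flag $0$ is at most $2^{o(n)}$. By (T1), Algorithm 2 thus satisfies

$$
\Pr(\text{some step from flag }0\text{ changes a register})\le2^{-0.95s+o(n)}. \tag{9}
$$

(1) A run without a fault keeps the outcome $y$, so it ends in $S_0$. After a fault, the chain stays among code states until it reaches $S_0$. Every code state is within $20D+\sqrt n$ flips of an accepting state with the same flag. The remaining mean time is therefore at most $2^{20s+o(n)}$, and

$$
m_\alpha(X)\le2^{s+o(n)}+2^{-18s+o(n)}\,2^{20s+o(n)}=2^{2s+o(n)}.
$$

(2) A run without a fault can end in $S_0$ only if $\alpha=2$ and the final flag is $0$. Its last step then starts from flag $0$ and changes a register. So (9) gives the hitting probability. By (8), the mean stay in $S_\alpha^{\rm trap}$ is at least $2^{19s-o(n)}$.

(3) By (T1) and (F3), some step of the run changes two or more registers with probability at most $2^{-0.9s+o(n)}$. Exclude this event, all faults and, for $\alpha=2$, the event in (9). The remaining probability is $1-o(1)$. The counter then passes through $1,\ldots,T$, and the flag is $\alpha-1$ whenever the counter is positive.

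A step that changes one register and keeps the counter can change only the oldest entry, since every other entry is determined by its predecessor or equals $c$. A step that changes one register and raises the counter moves to the successor, which discards the oldest entry. By induction, the window is $\omega_t$ when the counter first equals $t$. ∎

## VI. The Complexity of Estimating Hitting Time

This section combines the estimates and draws their consequences.

### A. Hitting Time and the Comparison of Two Algorithms

**Theorem 1.** Let $\mathcal A_1,\mathcal A_2\in\mathrm{PSPACE}$ and $\gamma=2^{-15}$. From a word $z$, one can construct in polynomial time a knapsack instance with $n$ items such that the following hold for both $\alpha\in\{1,2\}$.

(1) If $z\in\mathcal A_\alpha$, then $m_\alpha(\emptyset)=O(n\log n)$, with an absolute constant. From $X_{\rm key}$, with probability at least $1-2^{-\gamma n/2}$, Algorithm $\alpha$ avoids $S_\alpha^{\rm trap}$ and finds an optimum within $2^{3\gamma n}$ steps.

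(2) If $z\notin\mathcal A_\alpha$, then $m_\alpha(\emptyset)\ge2^{\gamma n}$. From $X_{\rm key}$, with probability at least $1-2^{-\gamma n/2}$, Algorithm $\alpha$ hits $S_\alpha^{\rm trap}$ and needs more than $2^{18\gamma n}$ steps.

*Proof.* Apply Section IV to the program of Section III-C. The outcome of a ramp state is the result of this program.

Start from $\emptyset$ or $X_{\rm key}$. Call a run *exceptional* if $\mathcal E$ occurs but no ramp state is visited between times $\theta$ and $\theta+L$. By Lemmas 4(3) and 5(2), this has probability at most $3\cdot2^{-B}=3\cdot2^{-128s}$.

(1) The strong Markov property and Lemmas 6 and 7(1) bound the mean hitting time by

$$
\mathrm E[\theta]+\Pr(\mathcal E)\big(L+2^{2s+o(n)}\big)+3\cdot2^{-128s}\,2^{60s+o(n)}.
$$

From $\emptyset$, we have $\Pr(\mathcal E)\le2^{1-4s}$, so the bound is $O(n\log n)$. From $X_{\rm key}$, it is $2^{2s+o(n)}$, and Markov's inequality gives the claimed time. The trap is hit with probability at most $3\cdot2^{-128s}+2^{-18s+o(n)}$.

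(2) By Lemma 4(2), the chain from $X_{\rm key}$ reaches a ramp state with probability at least $1-2^{2-128s}$. By Lemma 7(2), it hits the trap with probability at least $1-2^{-0.95s+o(n)}$. By (8), it leaves the trap within $2^{18s}$ steps with probability at most $2^{-s+o(n)}$, and $m_\alpha(X_{\rm key})\ge2^{19s-o(n)}$. Finally, (3) gives

$$
h(\emptyset,X_{\rm key})\ge(2^{-15}e^{-2})^s\ge2^{-17.89s}. \tag{10}
$$

Hence $m_\alpha(\emptyset)\ge2^{1.11s-o(n)}\ge2^s$. ∎

**Corollary 1.** The following promise problems on knapsack instances are PSPACE-complete.

(1) For fixed $\alpha$, distinguish $m_\alpha(\emptyset)=O(n\log n)$, with the constant of Theorem 1, from $m_\alpha(\emptyset)\ge2^{\gamma n}$.

(2) Given that one algorithm satisfies the first bound and the other satisfies the second, decide which is faster.

In particular, approximating $m_\alpha(\emptyset)$ within a factor $2^{\gamma n/3}$ is PSPACE-hard.

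*Proof.* For hardness, apply Theorem 1 to a PSPACE-complete language and its complement.

For membership, note that the mean hitting times solve a nonsingular linear system of dimension at most $2^n$. Each coefficient is a multiple of $n^{-n}$ and can be computed in polynomial space by enumerating mutations. Integer determinants, products and comparisons have uniform circuits of polylogarithmic depth [17]. They can therefore be computed in space polylogarithmic in the size of the system [18]. Cramer's rule now decides both problems in polynomial space. ∎

From $\emptyset$, the exponential mean in Theorem 1(2) is caused by rare runs. This is unavoidable unless PSPACE = BPP, because simulation can distinguish typical time $O(n\log n)$ from typical exponential time. The next result concerns typical runs.

### B. Hitting Probability

**Corollary 2.**

(1) For either algorithm, it is PSPACE-hard to distinguish $h^{\max}_{S,S'}\le2^{-\gamma n/2}$ from $h^{\min}_{S,S'}\ge1-2^{-\gamma n/2}$. Here each of the levels $S,S'$ is specified by one fitness value.

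(2) For Algorithm 1 started from $\emptyset$, it is PSPACE-hard to distinguish whether the hitting time is at most $2^{3\gamma n}$ or more than $2^{18\gamma n}$, given that one of these holds with probability $1-2^{-\Omega(n)}$.

*Proof.* (1) Let $S$ consist of the ramp state of stage $J$, let $S'=S^{\rm trap}_\alpha$, and apply Lemma 7.

(2) Lower the capacity to $C-sK<K$, so that no key fits. Adding all keys maps the feasible sets of the new instance bijectively to the locked feasible sets of the old one. This map preserves fitness order and optimality.

Run the new chain from $\emptyset$ and the old chain from $X_{\rm key}$ with the same mutations. By Lemma 2(3), they correspond until a big mutation occurs. By Lemma 6 and (F3), this happens before the old chain stops with probability $n^{-\Omega(n)}$. Theorem 1 completes the proof. ∎

### C. Drift Functions and Fitness Level Partitions

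Corollary 1 concerns finding a bound. The next theorem shows that a correct bound may have no efficiently computable drift function and no small fitness level partition, however they are found.

**Theorem 2.** Let $\mathcal A\in\mathrm{PSPACE}$. For each $\lambda$, one can construct in time polynomial in $\lambda$ a knapsack instance with $m_1(\emptyset),m_2(\emptyset)=O(n\log n)$. For either algorithm, it has the following properties.

(1) From $z\in\{0,1\}^\lambda$, one can compute in polynomial time a feasible set $X_z$ such that every drift function $d$ with $d(\emptyset)\le2^{\gamma n}$ satisfies

$$
z\in\mathcal A\iff d(X_z)\le2^{18.9\gamma n}.
$$

(2) Every fitness level partition for which the upper bound (1) at $X=\emptyset$ is at most $2^{\gamma n}$ has at least $2^\lambda/20-1$ levels.

*Proof.* Use a program whose state contains two verdict bits in the first two positions, a word $z$, a clock, a claim bit and a work area. Both verdict bits start at $1$. The program processes all $z\in\{0,1\}^\lambda$ in order, in rounds with three phases.

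1. It decides whether $z\in\mathcal A$, stores the answer as the claim, and erases the work area.
2. It idles for 20 steps, changing only the clock.
3. It decides again whether $z\in\mathcal A$. If the answer differs from the claim, it sets both verdict bits permanently to $0$.

The clock pads each phase to a known length that does not depend on $z$. After the last round, the state remains fixed. Pad the state so that $T$ exceeds the total number of steps.

In the true computation every claim is correct, so both verdict bits remain $1$. The proof of Theorem 1(1) then gives the $O(n\log n)$ bounds. Combining (10) with Lemmas 4, 5 and 7(3) gives

$$
h_\alpha(\emptyset,X(\omega_t,\alpha-1))\ge2^{-17.9s}\qquad(1\le t<T). \tag{11}
$$

(1) Form the window of the 20 idle states of round $z$, with both verdict bits and the claim set to $1$. Its counter and entries are computable in polynomial time. Let $X_z$ be its code state with flag $\alpha-1$.

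If $z\in\mathcal A$, this window is true, so (2) and (11) give $d(X_z)\le2^{18.9s}$. If $z\notin\mathcal A$, its outcome has both verdict bits equal to $0$. Then (2) and Lemma 7(2) give $d(X_z)\ge2^{19s-o(n)}>2^{18.9s}$.

(2) Suppose one level contains both $X(\omega_t,\alpha-1)$ and $X(\omega_{t+20},\alpha-1)$, where $1\le t<T-20$. To leave this level in one step from the first state, the chain must change all 20 registers or lose a key. Hence $p^{\min}\le2^{-19s+o(n)}$ for this level. By (11), its term in (1) exceeds $2^s$, which is a contradiction.

So the true states with counters $1,21,41,\ldots$ below $T$ lie in distinct levels. The claim follows from $T\ge2^\lambda$. ∎

If $\mathcal A$ is PSPACE-complete, the drift functions in Theorem 2(1) have no polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Part (2) needs no complexity assumption.

### D. The Order of the Gap

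Mean hitting times on the knapsack problem can be as large as $n^{\Omega(n)}$ [1]. One may therefore ask whether the gap in Corollary 1 can be widened.

**Theorem 3.** Suppose ties in fitness are rejected. On every knapsack instance, $m_\alpha(\emptyset)$ can be approximated within a factor $15^n$ in polynomial time with a $\Sigma_2^p$ oracle. Thus approximation within this factor is not PSPACE-hard, unless PSPACE equals the polynomial hierarchy.

*Proof.* If no item fits, then $m_\alpha(\emptyset)=0$. Otherwise, for each feasible $X\notin S_0$, let $\kappa(X)$ be the least number of flips that produces a strict improvement, after repair if $\alpha=2$. Put $\kappa=\max_X\kappa(X)$.

By (F1), the probability $p(X)$ of leaving $X$ lies between $n^{-\kappa(X)}/e$ and $2^nn^{-\kappa(X)}$. Since ties are rejected, no state is revisited once it has been left. As in [1, Theorem 1],

$$
m_\alpha(\emptyset)=\sum_{X\notin S_0}\frac{h_\alpha(\emptyset,X)}{p(X)}.
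$$

Using (3), we obtain

$$
(2e^2)^{-n}n^\kappa\le m_\alpha(\emptyset)\le e\,2^nn^\kappa .
$$

So $n^\kappa$ is an approximation within $15^n$.

The inequality $\kappa>j$ says that there exist feasible sets $X,Y$, with $Y$ fitter than $X$, such that every mutation of at most $j$ items fails to improve $X$. This is a $\Sigma_2^p$ predicate, and $n$ queries determine $\kappa$. ∎

## VII. Conclusions

Distinguishing polynomial from exponential mean hitting time is PSPACE-complete for the (1+1) EA started from the empty knapsack, with feasibility rules or with greedy repair. So is comparing the two techniques. The hitting probabilities in fitness level bounds are PSPACE-hard to approximate. Some instances with mean hitting time $O(n\log n)$ admit no subexponential bound from a small fitness level partition, and every drift function that gives one is PSPACE-hard to evaluate. Unless P = PSPACE, efficient methods such as the path formulas of [1] can therefore be tight only on instances with additional structure.

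These are worst-case results, and the constant $\gamma$ has not been optimized. The construction uses numbers with polynomially many bits and a prescribed initial solution. The complexity for polynomially bounded weights and values, or for uniformly random initialization, is not settled here.

## References

[1] J. He, S. Y. Chong, and X. Yao, "Estimation of hitting time by hitting probability for elitist evolutionary algorithms," arXiv:2506.15602, 2025.

[2] I. Wegener, "Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions," in *Evolutionary Optimization*. Springer, 2003, pp. 349–369.

[3] D. Sudholt, "A new method for lower bounds on the running time of evolutionary algorithms," *IEEE Trans. Evol. Comput.*, vol. 17, no. 3, pp. 418–435, 2013.

[4] B. Doerr and T. Kötzing, "Lower bounds from fitness levels made easy," *Algorithmica*, vol. 86, no. 2, pp. 367–395, 2024.

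[5] J. He and Y. Zhou, "Drift analysis with fitness levels for elitist evolutionary algorithms," *Evol. Comput.*, 2024.

[6] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artif. Intell.*, vol. 127, no. 1, pp. 57–85, 2001.

[7] B. Doerr, D. Johannsen, and C. Winzen, "Non-existence of linear universal drift functions," *Theor. Comput. Sci.*, vol. 436, pp. 71–86, 2012.

[8] J. He, C. Reeves, C. Witt, and X. Yao, "A note on problem difficulty measures in black-box optimization: Classification, realizations and predictability," *Evol. Comput.*, vol. 15, no. 4, pp. 435–443, 2007.

[9] N. Bhatnagar, A. Bogdanov, and E. Mossel, "The computational complexity of estimating convergence time," arXiv:1007.0089, 2010.

[10] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, no. 1, pp. 56–87, 1991.

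[11] J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn, and A. Winslow, "Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect," arXiv:1805.04055, 2018.

[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.

[13] J. Horn, D. E. Goldberg, and K. Deb, "Long path problems," in *Proc. PPSN III*, 1994, pp. 149–158.

[14] S. Droste, T. Jansen, and I. Wegener, "On the analysis of the (1+1) evolutionary algorithm," *Theor. Comput. Sci.*, vol. 276, pp. 51–81, 2002.

[15] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Struct. Algorithms*, vol. 3, no. 3, pp. 289–304, 1992.

[16] B. Doerr, D. Johannsen, and C. Winzen, "Multiplicative drift analysis," *Algorithmica*, vol. 64, no. 4, pp. 673–697, 2012.

[17] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inf. Process. Lett.*, vol. 18, no. 3, pp. 147–150, 1984.

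[18] A. Borodin, "On relating time and space to size and depth," *SIAM J. Comput.*, vol. 6, no. 4, pp. 733–744, 1977.
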